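# Short Proofs of the Hierarchy Theorems for Refutable Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine learns refutably if it rejects each recursive function that it fails to learn. Jain, Kinber, Wiehagen and Zeugmann proved that three modes of rejection have strictly increasing power. They also proved that every additional anomaly helps in refutable behaviourally correct learning, which answered a question on reliable inference. We give short, self-contained proofs of both theorems. For the first, one of the two separations is reduced to the other. For the second, the diagonalization is recorded in a decidable chain of strings, from which both the hypotheses and the test for refutation are read off. The same chain shows that no bounded number of anomalies makes up for a stricter mode of refutation. The only result from recursion theory that we use is the s-m-n theorem.

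## 1. Introduction

In inductive inference, a machine reads the values of an unknown function and conjectures programs for it. If the function lies outside the class for which the machine was designed, the conjectures may be wrong without any warning. A machine that learns *refutably* has to give such a warning by means of a special symbol. For learning in the limit, Jain, Kinber, Wiehagen and Zeugmann [6, 7] distinguished three types.

**RefEx**, where the first warning is final.

**WRefEx**, where warnings may be withdrawn, but on a function that is not learned almost all outputs are warnings.

**RelEx**, where on such a function infinitely many outputs are warnings.

Their central theorem is $\mathbf{RefEx} \subset \mathbf{WRefEx} \subset \mathbf{RelEx}$ [6, Theorem 2]. We prove it as Theorem 1. We also prove their technically harder hierarchy theorem, $\mathbf{RefBc}^{a+1} \setminus \mathbf{Bc}^a \neq \emptyset$ for all $a \in \mathbb{N}$ [6, Theorem 27], see Theorem 2. The strengthening of the first theorem to learning with anomalies [6, Theorems 30 and 32, Corollary 31] then needs no further construction, see Theorem 3. None of these statements is new; our contribution lies in the proofs. All numbering and all comparisons refer to the report [6], whose remaining results we do not treat.

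There are two simplifications. First, the two separations of Theorem 1 are proved independently in [6]. One forces mind changes and uses the reliable learnability of enumerable classes. The other passes through accumulation points and a reduction to Gold's theorem that the class of all recursive functions is not learnable. We choose the witnesses so that the second non-learnability result follows from the first, and both learners are explicit.

Second, Theorem 2 is obtained in [6] from a dovetailed construction, set up with the operator recursion theorem, which builds the diagonal function together with infinitely many hypotheses. Nine properties of that construction are recorded, and refutation is then arranged through two recursively enumerable sets of segments. We extend a string only when the opponent's errors can be verified in as many steps as the extension has symbols. The resulting chain of strings is decidable and is defined without any reference to our learner. The hypotheses are then given by one formula, and the learner refutes by counting nonzero values.

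Learning with refutation goes back to Mukouchi and Arikawa [10], and reliable learning to Minicozzi [9] and Blum and Blum [3]. Several ideas below are inherited. Forcing mind changes is classical [5, 3], and Claim 1 is the argument of [6, Proposition 4]. The witnesses in Theorem 1 are variants of those in [6], and Claim 2 uses the observation behind [6, Proposition 2]. Feeding zeros until a hypothesis predicts a zero, and then contradicting it, is the standard diagonalization against behaviourally correct learners, see [2, 4] and the formalization [1]. Hypotheses that output zeros for a while and then follow the diagonal function occur in [6, Lemma 6], which adapts a proof of Case and Smith [4]. Bounding computations by the length of a string is also a familiar device. Here it serves to separate the diagonalization from the learner.

Section 2 fixes the definitions. Section 3 treats **Ex**-learning, and Section 4 treats $\mathbf{Bc}^a$-learning.

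## 2. Notation and Preliminaries

We write $\mathbb{N}$ for the natural numbers, $\mathcal{R}$ for the class of total recursive functions, and $\subset$ for proper inclusion. Fix an acceptable programming system $\varphi$ with a step-counting measure, cf. [11]. By the s-m-n theorem, for every partial recursive $\psi(y,x)$ there is a recursive $p$ with $\varphi_{p(y)}(x) = \psi(y,x)$. For a partial function $\eta$ and a total function $f$, we write $\eta =^a f$ if $\eta$ is undefined or different from $f$ on at most $a$ arguments. "Almost all" means all but finitely many.

Finite initial segments of functions are identified with strings over $\mathbb{N}$, denoted by $\rho, \sigma, \tau$. Thus $f[n]$ is the string $f(0)\cdots f(n-1)$. The length of $\sigma$ is $|\sigma|$, and $\sigma \subseteq \tau$ means that $\tau$ extends $\sigma$. The function $\sigma 0^\infty$ is obtained by continuing $\sigma$ with zeros. We describe sets of strings by regular expressions. Binary strings are ordered first by length and then lexicographically.

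### 2.1. *Function Identification*

An *inductive inference machine* (IIM) is a total computable mapping from strings to $\mathbb{N} \cup \{\perp\}$. Numbers are read as programs, and $\perp$ is the refutation symbol.

**Definition 1** ([5, 2, 4]). Let $\mathbf{M}$ be an IIM, $f \in \mathcal{R}$ and $a \in \mathbb{N}$.

(a) $\mathbf{M}$ **Ex**-*identifies* $f$ iff there is a program $e$ for $f$ such that $\mathbf{M}(f[n]) = e$ for almost all $n$.

(b) $\mathbf{M}$ $\mathbf{Bc}^a$-*identifies* $f$ iff, for almost all $n$, we have $\mathbf{M}(f[n]) \in \mathbb{N}$ and $\varphi_{\mathbf{M}(f[n])} =^a f$.

The letter $\mathbf{J}$ stands for any of these criteria. It also denotes the collection of all classes $\mathcal{C} \subseteq \mathcal{R}$ whose members are $\mathbf{J}$-identified by a single IIM.

### 2.2. *Learning Refutably*

**Definition 2** ([6]). Let $\mathbf{M}$ be an IIM that $\mathbf{J}$-identifies every member of $\mathcal{C}$.

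(a) $\mathbf{M}$ **RefJ**-*identifies* $\mathcal{C}$ iff it never outputs $\perp$ on a function that it $\mathbf{J}$-identifies, and for every other $f \in \mathcal{R}$ there is an $m$ such that $\mathbf{M}(f[n]) = \perp$ exactly for $n \geq m$.

(b) $\mathbf{M}$ **WRefJ**-*identifies* $\mathcal{C}$ iff, for every $f \in \mathcal{R}$ that it does not $\mathbf{J}$-identify, $\mathbf{M}(f[n]) = \perp$ for almost all $n$.

(c) $\mathbf{M}$ **RelJ**-*identifies* $\mathcal{C}$ iff, for every $f \in \mathcal{R}$ that it does not $\mathbf{J}$-identify, $\mathbf{M}(f[n]) = \perp$ for infinitely many $n$.

Again, each name also denotes the collection of classes that can be so identified. For $\mathbf{I} \in \{\mathbf{Ref}, \mathbf{WRef}, \mathbf{Rel}\}$, the following inclusions hold without any change of machine:

$$\mathbf{RefJ} \subseteq \mathbf{WRefJ} \subseteq \mathbf{RelJ} \subseteq \mathbf{J}, \qquad \mathbf{IEx} \subseteq \mathbf{IBc}^a \subseteq \mathbf{IBc}^{a+1}. \tag{1}$$

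The type **RelEx** is traditionally defined by machines that output only programs and diverge on every recursive function they do not identify. The two definitions agree, as noted in [6]. In one direction, output $\perp$ at every mind change. In the other, replace $\perp$ on an input of length $n$ by $n$.

## 3. Ex-Learning Refutably

Both separations are witnessed by functions of finite support. Let

$$\mathcal{F} = \{\sigma 0^\infty \mid \sigma \in \{0,1\}^*\}, \qquad \mathcal{D} = \{\sigma 2 0^\infty \mid \sigma \in \{0,1\}^*\}.$$

The symbol 2 announces that only zeros remain. A machine that may withdraw its warnings can wait for this announcement, whereas a machine whose warnings are final gains nothing from it.

**Theorem 1.** $\mathbf{RefEx} \subset \mathbf{WRefEx} \subset \mathbf{RelEx}$.

*Proof.* Given $\tau$, delete its trailing zeros and compute from the result a program $\mathrm{prog}(\tau)$ for $\tau 0^\infty$. Thus $\mathrm{prog}(\tau 0) = \mathrm{prog}(\tau)$.

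Consider the machine that outputs $\mathrm{prog}(\tau)$ if $\tau \in \{0,1\}^*0$, and $\perp$ otherwise. It **Ex**-identifies every member of $\mathcal{F}$ and outputs $\perp$ infinitely often on every other function. If $\{0,1\}^*0$ is replaced by $\{0,1\}^*20^*$, the machine **Ex**-identifies every member of $\mathcal{D}$ and converges to $\perp$ on every other function. Hence $\mathcal{F} \in \mathbf{RelEx}$ and $\mathcal{D} \in \mathbf{WRefEx}$.

**Claim 1.** $\mathcal{F} \notin \mathbf{WRefEx}$.

*Proof.* Let $\mathbf{M}$ **Ex**-identify every member of $\mathcal{F}$. Each binary $\sigma$ has a binary extension $\tau$ with $\mathbf{M}(\tau) \neq \mathbf{M}(\sigma)$, since $\sigma 0^\infty$ and $\sigma 1 0^\infty$ need different programs. Start with the empty string and pass repeatedly to the least such extension. This yields a recursive function on which $\mathbf{M}$ converges neither to a program nor to $\perp$. □

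**Claim 2.** *For any criterion* $\mathbf{J}$, *if* $\mathcal{D} \in \mathbf{RefJ}$, *then* $\mathcal{F} \in \mathbf{RefJ}$.

*Proof.* Every binary string extends to a member of $\mathcal{D}$. So a machine that **RefJ**-identifies $\mathcal{D}$ never outputs $\perp$ on a binary string. It refutes no member of $\mathcal{F}$, and therefore $\mathbf{J}$-identifies all of them. □

By (1) and the two claims, $\mathcal{F} \in \mathbf{RelEx} \setminus \mathbf{WRefEx}$ and $\mathcal{D} \in \mathbf{WRefEx} \setminus \mathbf{RefEx}$. ∎

Since $\mathcal{F}$ and $\mathcal{D}$ are recursively enumerable, the proof also gives [6, Corollary 3]: the three types already differ on such classes.

## 4. $\mathbf{Bc}^a$-Learning Refutably

Fix $a \in \mathbb{N}$. Let $\mathbf{M}_i$ be $\varphi_i$, read through computable codings as a partial mapping from strings to $\mathbb{N} \cup \{\perp\}$. Every IIM occurs among the $\mathbf{M}_i$. We diagonalize against $\mathbf{M}_i$ by appending blocks of $a+1$ ones. Each block is followed by enough zeros to make the resulting errors visible.

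**Definition 3.** Let $\sigma$ be a binary string. A string $\tau \in \sigma 0^* 1^{a+1} 0^*$ is an *$i$-successor* of $\sigma$ iff there is a $\rho$ with $\sigma \subseteq \rho \subseteq \tau$ such that

(a) $\mathbf{M}_i(\rho)$ halts within $|\tau|$ steps and is a program $e$, and

(b) for at least $a+1$ arguments $x < |\tau|$, the computation $\varphi_e(x)$ halts within $|\tau|$ steps with a value different from $\tau(x)$.

Let $T_i$ be the finite or infinite chain of strings obtained by starting with $0^i1$ and passing to the least $i$-successor for as long as there is one. Put $\eta_i = \bigcup T_i$ and

$$f_i = \begin{cases} \eta_i, & \text{if } T_i \text{ is infinite;} \\ \sigma 0^\infty, & \text{if } T_i \text{ has a last member } \sigma. \end{cases}$$

Definition 3 is decidable in $i$, $\sigma$ and $\tau$, and shorter strings come first in our ordering. Hence *the list of all members of $T_i$ of length at most $n$ can be computed from $i$ and $n$*, by carrying out the construction among the binary strings of length at most $n$. In particular, $\eta_i(x)$ is partial recursive in $i$ and $x$, and each $f_i$ is a $\{0,1\}$-valued recursive function. We do not need to find a program for $f_i$ from $i$.

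**Lemma 1.** *If $\mathbf{M}_i$ is an IIM, then it does not $\mathbf{Bc}^a$-identify $f_i$.*

*Proof.* If $T_i$ is infinite, then Definition 3 gives arbitrarily long $\rho \subseteq f_i$ on which $\mathbf{M}_i$ outputs a program with more than $a$ errors for $f_i$.

Now let $\sigma$ be the last member of $T_i$, and suppose that $\mathbf{M}_i$ $\mathbf{Bc}^a$-identifies $f_i = \sigma 0^\infty$. On some $\rho \in \sigma 0^*$ it then outputs a program $e$ with $\varphi_e(x) = 0$ for almost all $x$. Choose $j$ such that $\varphi_e(x) = 0$ for all $x \geq |\rho| + j$. For sufficiently large $k$, the string $\rho 0^j 1^{a+1} 0^k$ is an $i$-successor of $\sigma$, a contradiction. ∎

The learner in the next proof uses only two facts about the chains. They are uniformly decidable, and each step adds exactly $a+1$ nonzero values.

**Theorem 2.** *For all* $a \in \mathbb{N}$, $\mathbf{RefBc}^{a+1} \setminus \mathbf{Bc}^a \neq \emptyset$.

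*Proof.* Let $\mathcal{C} = \{f_i \mid i \in \mathbb{N}\}$. By Lemma 1, $\mathcal{C} \notin \mathbf{Bc}^a$. By the s-m-n theorem there is a recursive $p$ with

$$\varphi_{p(i,\sigma)}(x) = \begin{cases} \eta_i(x), & \text{if } |\sigma| < |\tau| \leq x \text{ for some } \tau \in T_i; \\ (\sigma 0^\infty)(x), & \text{otherwise.} \end{cases}$$

Define an IIM $\mathbf{M}$ on input $f[n]$ by the first rule that applies.

1. If $\mathbf{M}$ has output $\perp$ on a shorter initial segment, output $\perp$.
2. If $f[n] \in 0^*$, output a fixed program for $0^\infty$.
3. Let $i$ be such that $0^i1 \subseteq f[n]$, and let $\sigma$ be the longest member of $T_i$ of length at most $n$. If $f[n]$ extends $\sigma$ and has at most $a+1$ nonzero values after $\sigma$, output $p(i,\sigma)$. Otherwise output $\perp$.

On $f_i$ the test in rule 3 always succeeds, since $f_i[n]$ extends $\sigma$ and is an initial segment either of the next member of $T_i$ or of $\sigma 0^\infty$. So $\mathbf{M}$ never outputs $\perp$ on a member of $\mathcal{C}$. By rule 1 every refutation is final. It remains to show that $\mathbf{M}$ $\mathbf{Bc}^{a+1}$-identifies every $f \in \mathcal{R}$ on which it never outputs $\perp$.

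This is clear for $f = 0^\infty$, so let $0^i1 \subseteq f$. The test at $n = |\sigma|$ shows that $f$ extends every $\sigma \in T_i$.

*Case 1.* $T_i$ has a last member $\sigma$.

For all $n \geq |\sigma|$ the output is $p(i,\sigma)$, which computes $\sigma 0^\infty$. Since all tests succeed, $\sigma 0^\infty =^{a+1} f$.

*Case 2.* $T_i$ is infinite.

Then $f = \eta_i$, and for $n > i$ the output is $p(i,\sigma)$ for some $\sigma \in T_i$. Let $\tau$ be the member following $\sigma$. On arguments $x \geq |\tau|$ this program computes $f(x)$. On arguments $x < |\tau|$ it computes $(\sigma 0^\infty)(x)$, and so errs only at the $a+1$ ones that $\tau$ adds to $\sigma$.

Thus $\mathbf{M}$ $\mathbf{RefBc}^{a+1}$-identifies $\mathcal{C}$. ∎

Together with (1), Theorem 2 gives the three hierarchies of [6, Corollary 29]. The one for $\mathbf{Rel}$ had been left open by Kinber and Zeugmann [8].

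**Corollary 1.** *For all* $a \in \mathbb{N}$ *and* $\mathbf{I} \in \{\mathbf{Ref}, \mathbf{WRef}, \mathbf{Rel}\}$, $\mathbf{IBc}^a \subset \mathbf{IBc}^{a+1}$.

Finally, the functions $f_i$ show that the witnesses of Section 3 still work when the machine with the stricter mode of refutation is only required to $\mathbf{Bc}^a$-learn.

**Theorem 3.** *For all* $a \in \mathbb{N}$, $\mathcal{F} \in \mathbf{RelEx} \setminus \mathbf{WRefBc}^a$ *and* $\mathcal{D} \in \mathbf{WRefEx} \setminus \mathbf{RefBc}^a$.

*Proof.* The two learners were given in the proof of Theorem 1. Suppose that an IIM $\mathbf{M}_i$ $\mathbf{WRefBc}^a$-identifies $\mathcal{F}$. By Lemma 1 it does not $\mathbf{Bc}^a$-identify $f_i$. Hence it converges to $\perp$ on $f_i$, and $f_i \notin \mathcal{F}$. The latter implies that $T_i$ is infinite. By Definition 3(a), $\mathbf{M}_i$ then outputs programs on arbitrarily long initial segments of $f_i$, a contradiction.

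So $\mathcal{F} \notin \mathbf{WRefBc}^a$. By (1) and Claim 2, $\mathcal{D} \notin \mathbf{RefBc}^a$. ∎

The class of all functions of finite support contains $\mathcal{F}$, so it is not in $\mathbf{WRefBc}^a$ either. This is [6, Theorem 30].

## References

[1] F. J. Balbach. Some classical results in inductive inference of recursive functions. *Archive of Formal Proofs*, entry Inductive_Inference, theory R1_BC.

[2] J. Bārzdiņš. Two theorems on the limiting synthesis of functions. In *Theory of Algorithms and Programs, Vol. 1*, pages 82–88. Latvian State University, 1974. In Russian.

[3] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] J. Case and C. Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.

[5] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

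[6] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. Refutable inductive inference of recursive functions. Technical Report SIIM-TR-A-01-06, Medizinische Universität zu Lübeck, 2001.

[7] S. Jain, E. Kinber, R. Wiehagen, and T. Zeugmann. On learning of functions refutably. *Theoretical Computer Science*, 298(1):111–143, 2003.

[8] E. Kinber and T. Zeugmann. One-sided error probabilistic inductive inference and reliable frequency identification. *Information and Computation*, 92:253–284, 1991.

[9] E. Minicozzi. Some natural properties of strong identification in inductive inference. *Theoretical Computer Science*, 2:345–360, 1976.

[10] Y. Mukouchi and S. Arikawa. Inductive inference machines that can refute hypothesis spaces. In *Algorithmic Learning Theory (ALT '93)*, volume 744 of *Lecture Notes in Artificial Intelligence*, pages 123–136. Springer-Verlag, 1993.

[11] H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
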